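# Global quadratic convergence of the SQP method for a regularized fracture control problem with large viscosity and polynomially bounded penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sequential quadratic programming (SQP) method for a box-constrained tracking problem governed by one time step of a planar phase-field fracture model, with viscosity $\eta$ and irreversibility penalty $\gamma$. Hehl and Neitzel [*ESAIM: COCV* **30** (2024) 68] proved quadratic convergence under a second-order condition, for initial points near a local solution, and with subproblems localized around that solution. We remove all three requirements when $\gamma$ is bounded by a power of $\eta$ and $\eta$ exceeds a threshold, which depends on the data and the cost functional but not on $\gamma$. Let the elasticity system have $W^{1,p}$-regularity, $p>2$. For $\gamma\le c\eta^{3-4/p}$, the unmodified method converges quadratically to the unique global minimizer from every admissible control, taken with its state and adjoint state, at a rate uniform in $\gamma$ and $\eta$. For $\gamma\le c\eta^{5-8/p}$ it does so from a computable initial point. If state and adjoint state are recomputed during the first $O(\log\eta)$ iterations, quadratic convergence from every admissible control holds for $\gamma\le c\eta^{\sigma}$, where $\sigma=\min\{7-12/p,\,6-8/p,\,5\}$. An example with bounded, $\eta$-dependent targets shows that the exponent $5$, attained for $p\ge8$, is optimal.

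**Mathematics Subject Classification.** 90C55, 49M41, 49M15.

**Keywords and phrases:** Optimal control, phase-field fracture, SQP method, global convergence, penalization.

## 1. Introduction

This paper examines how the SQP method behaves far from a solution of the control problem

$$
\begin{cases}\ \min\limits_{q\in Q_{\rm ad},\,\mathbf u}\ J(\mathbf u,q):=\frac12\|u-u_d\|^2_{L^2(\Omega;\mathbb R^2)}+\frac\alpha2\|q\|^2_{L^2(\Gamma)},\\[1mm] \ \text{subject to}\quad A(\mathbf u)+R(\varphi;\gamma)=Bq,\qquad(\mathrm{EL}^{\gamma,\eta})\end{cases}\tag{NLP$^{\gamma,\eta}$}
$$

considered by Hehl and Neitzel [1]. The control $q$ is a boundary force, and the state $\mathbf u=(u,\varphi)$ consists of a displacement and a phase-field. Equation $(\mathrm{EL}^{\gamma,\eta})$ describes one time step of the variational fracture model [2] in Ambrosio–Tortorelli form [3]. The operator $A$ contains a viscous term, whose weight $\eta$ plays the role of an inverse time step, *cf.* [4]. The operator $R$ penalizes healing of the material with weight $\gamma$.

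We first review what is known. Existence, first-order conditions and the limit $\gamma\to\infty$ were studied in [5, 6], and second-order conditions in [7]. The SQP method for this problem was formulated in [8]. Its local quadratic convergence is the main result of [1], Theorems 6.11 and 7.5, which builds on [9–11]. Besides a sufficiently large $\eta$, that result needs three things:

- a local solution $\bar q$ satisfies a strong second-order sufficient condition;
- the initial point is close to this solution;
- the subproblems are restricted to a ball around the unknown $\bar q$.

The dependence of the neighborhoods on $\gamma$ and $\eta$ is not quantified there. For an abstract class of problems, Casas and Mateos [12] have since proved local quadratic convergence of a control-reduced SQP method under a no-gap condition and strict complementarity. Feng and Zhang [13] estimate convergence radii for unconstrained control of ordinary differential equations. These results are local as well, and they assume a second-order condition.

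We determine a parameter range in which the three requirements can be dropped. Let $p>2$ be as in Assumption 2.1, and let $\eta$ exceed a threshold independent of $\gamma$. In each of the following cases the subproblems are strongly convex on all of $Q_{\rm ad}$, and full steps converge quadratically to the unique global minimizer.

1. If $\gamma\le c\eta^{3-4/p}$, this holds for the unmodified algorithm of [1], started at any admissible control with its state and adjoint state. The rate is uniform in $\gamma$ and $\eta$ (Theorem 6.1). Every fixed $\gamma$ is covered once $\eta$ is large.
2. If $\gamma\le c\eta^{5-8/p}$, it holds for the unmodified algorithm, started from the solution of an explicit linear-quadratic problem (Theorem 6.2).
3. If $\gamma\le c\eta^\sigma$ with $\sigma=\min\{7-12/p,\,6-8/p,\,5\}$, it holds from any admissible control, provided that state and adjoint state are recomputed in the first $O(\log\eta)$ iterations (Theorem 6.3).

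A bound on $\gamma$ is necessary. On an annulus, where every $p$ is admissible, and for $\gamma\ge C\eta^5$, we construct bounded data for which the method is attracted by a nonglobal minimizer, and data for which localization is indispensable (Theorem 7.1). The uniform rate of Theorem 6.1 fails for every exponent above $3$ (Proposition 7.2).

Our threshold for $\eta$ depends on $\alpha$ and on the size of $u_d$, so it may exceed the one needed to solve the state equation. For the remaining parameters we obtain only a local result, with explicit dependence on $\gamma$ and $\eta$ (Theorem 5.3). We do not know whether recomputation can be omitted in case 3, or whether $\sigma$ is optimal for $p<8$.

The main difficulty is that the penalty is not a small perturbation, since its derivative can exceed $\eta$ by a power of $\eta$. We therefore use this derivative as a weight in our estimates. Bounding the second derivative of a monotone nonlinearity by a power of the first is an idea used by Ahmad Ali, Deckelnick and Hinze [14] to certify global optimality in semilinear control; see [15] for related criteria for the obstacle problem. The local argument in Section 5 follows the pattern of Bonnans [16] and of strong subregularity [17, 18]. What we add there is the scaling that lets the region of convergence contain all admissible controls.

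The paper is organized as follows. Section 2 fixes the setting. Section 3 provides estimates that are uniform in $\gamma$ and proves convexity of the reduced problem. The method is stated in Section 4 and analyzed in weighted norms in Section 5. Section 6 contains the main theorems and Section 7 the counterexamples. Two technical proofs are given in the Appendix.

## 2. Problem setting and assumptions

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain with $\partial\Omega=\Gamma\,\dot\cup\,\Gamma_D$. Both parts have positive length, and $\Omega\cup\Gamma$ is regular in the sense of Gröger [19]. Let $\alpha>0$, $u_d\in L^2(\Omega;\mathbb R^2)$, $q_a<q_b$ in $L^\infty(\Gamma)$, and
$$Q_{\rm ad}:=\{q\in L^2(\Gamma)\mid q_a\le q\le q_b\text{ a.e.}\}.$$
The elasticity tensor $\mathbb C$ is bounded, measurable, symmetric and uniformly positive definite. We fix $\varepsilon,\kappa\in(0,1)$ and, with the symmetric gradient $e(u)$, set
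$$\bar\kappa:=1-\kappa,\qquad g(\varphi):=\bar\kappa\varphi^2+\kappa,\qquad \mathcal E(u,v):=\mathbb Ce(u):e(v),\qquad \langle K_\varphi u,v\rangle:=\int_\Omega g(\varphi)\,\mathcal E(u,v).$$

We write $\|\cdot\|_r$ for Lebesgue norms and $(\cdot,\cdot)$ for the $L^2$-product, on $\Omega$ or $\Gamma$. The space $W^{1,t}_D$ consists of the vector fields in $W^{1,t}$ that vanish on $\Gamma_D$, and $W^{-1,t}_D:=(W^{1,t'}_D)^*$. Their norms are $\|\cdot\|_{1,t}$ and $\|\cdot\|_{-1,t}$. Let $W_\varphi$ be the space of $v\in H^1(\Omega)$ whose weak Neumann Laplacian $\Delta v$ lies in $L^{p/2}(\Omega)$, with the graph norm. Put
$$W:=W^{1,p}_D\times W_\varphi,\qquad W^\times:=W^{-1,p}_D\times L^{p/2}(\Omega),\qquad Y_\infty:=W\times L^\infty(\Gamma)\times W.$$

**Assumption 2.1.** The exponent $p\in(2,\infty)$ and the previous phase-field $\varphi^-\in W_\varphi$, $0\le\varphi^-\le1$, are such that $K_{\varphi^-}\colon W^{1,t}_D\to W^{-1,t}_D$ is an isomorphism for all $t\in[2,p]$.

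This assumption is in force throughout. By [20], there is $p_0>2$ such that $K_\varphi\colon W^{1,t}_D\to W^{-1,t}_D$ is invertible for $t\in[2,p_0]$, with inverse bounded uniformly over all measurable $0\le\varphi\le1$. The isomorphism property is thus automatic for $p$ close to $2$, the case treated in [1]. Under the domain regularity assumed there, $W_\varphi$ is $W^{2,p/2}(\Omega)$ with the natural boundary condition. Constants and phase-fields produced by an earlier time step satisfy that condition.

For $\gamma,\eta\ge0$ and a fixed force direction $\mathbf n_0\in L^\infty(\Gamma;\mathbb R^2)$, the operators in $(\mathrm{EL}^{\gamma,\eta})$ are
$$
\begin{aligned}
A(\mathbf u)&:=\Big(K_\varphi u,\ -\varepsilon\Delta\varphi-\tfrac1\varepsilon(1-\varphi)+\eta(\varphi-\varphi^-)+\bar\kappa\varphi\,\mathcal E(u,u)\Big),\\
R(\varphi;\gamma)&:=\big(0,\ \gamma(\varphi-\varphi^-)_+^3\big),\qquad\qquad \langle Bq,v\rangle:=\int_\Gamma q\,\mathbf n_0\cdot v,
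\end{aligned}
$$
where $(\cdot)_+=\max\{0,\cdot\}$. A functional $w$ on displacements is identified with $(w,0)$. With $\bar p:=\max\{2,p/2\}$, the trace theorem and the embedding $W^{1,p}\hookrightarrow C(\bar\Omega)$ give, for $\mathbf z=(z^u,z^\varphi)$,
$$\|Bh\|_{-1,p}\le C\|h\|_{\bar p},\qquad \|Bh\|_{-1,4}\le C\|h\|_2,\qquad \|B^*\mathbf z\|_\infty\le C\|z^u\|_{1,p}.\tag{2.1}$$

We abbreviate
$$\lambda:=\eta+\tfrac1\varepsilon,\quad L:=-\varepsilon\Delta+\lambda,\quad s:=\lambda^{-1+2/p},\quad \beta:=\sqrt{\gamma/\lambda},\quad \Lambda:=\beta s,$$
and associate $\psi:=\varphi-\varphi^-$ and $b:=3\gamma\psi_+^2$ with each phase-field. The second component of $(\mathrm{EL}^{\gamma,\eta})$ becomes
$$L\psi+\gamma\psi_+^3=w_0-\bar\kappa\varphi\,\mathcal E(u,u),\qquad w_0:=\varepsilon\Delta\varphi^-+\tfrac1\varepsilon(1-\varphi^-).\tag{2.2}$$
The penalty will be controlled by the pointwise inequality
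$$6\gamma\psi_+=2\sqrt3\,\beta\sqrt{\lambda b}\le\sqrt3\,\beta\,(\lambda+b).\tag{2.3}$$

Constants $c,C$ and thresholds $\eta_i$ never depend on $\gamma$, $\eta$, the control, or the weight $\omega$ of Section 5. They depend on $u_d,q_a,q_b$ only through upper bounds for $\|u_d\|_2,\|q_a\|_\infty,\|q_b\|_\infty$.

## 3. Parameter-uniform results for $(\mathrm{EL}^{\gamma,\eta})$ and $(\mathrm{NLP}^{\gamma,\eta})$

### 3.1. The state equation

We start with a scalar estimate that is uniform in the potential. It is proved in Appendix A.1 and implies in particular $W_\varphi\hookrightarrow L^\infty(\Omega)$.

**Lemma 3.1.** *Let $1<r<\infty$, $w\in L^r(\Omega)$, $\chi\in L^\infty(\Omega)$ and $0\le a\in L^2(\Omega)$. The solution $v\in H^1(\Omega)$ of $(L+a)v=w+(\lambda+a)\chi$ satisfies*
$$\|v\|_\infty\le C\lambda^{-1+1/r}\|w\|_r+\|\chi\|_\infty.\tag{3.1}$$
*If $\chi=0$, then for all $m\in[r,\infty)$,*
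$$\Big(\int_\Omega(\lambda+a)|v|^m\Big)^{1/m}\le C\lambda^{-1+1/r}\|w\|_r.\tag{3.2}$$
*The constant is independent of $a$.*

Unique solvability of the state equation for large $\eta$ is known [7]. We give a proof because we need the dependence on the parameters.

**Lemma 3.2.** *There is $\eta_0\ge2$, independent of $\gamma,\alpha,u_d$, such that for $\eta\ge\eta_0$ and $q\in Q_{\rm ad}$ equation $(\mathrm{EL}^{\gamma,\eta})$ has a unique solution $G(q)=(u,\varphi)\in W$. It satisfies*
$$0\le\varphi\le1,\qquad\|u\|_{1,p}\le C,\qquad\|\psi\|_\infty\le Cs.$$

*Proof.* By a Neumann series, there is a closed ball $\mathcal B\subset L^\infty(\Omega)$ around $\varphi^-$ on which $K_\varphi^{-1}\colon W_D^{-1,t}\to W_D^{1,t}$ is bounded and Lipschitz in $\varphi$, for $t\in\{2,\min\{p,4\},p\}$. For $\varphi\in\mathcal B$ put $u=K_\varphi^{-1}Bq$. The right-hand side $w(\varphi)$ of (2.2) is then a bounded Lipschitz function from $\mathcal B$ to $L^{p/2}$.

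Let $\tilde\psi\in H^1$ solve the monotone equation $L\tilde\psi+\gamma\tilde\psi_+^3=w(\varphi)$. Lemma 3.1 applies to $\tilde\psi$ with $a=\gamma\tilde\psi_+^2$. It also applies to the difference of two such solutions, with a difference quotient as $a$. Hence $\|\tilde\psi\|_\infty\le Cs$, and $\varphi\mapsto\varphi^-+\tilde\psi$ has Lipschitz constant $Cs$. For large $\eta$ this map is a contraction of $\mathcal B$, so there is exactly one solution with $\varphi\in\mathcal B$.

For an arbitrary solution in $W$, testing the phase-field equation with $(\varphi-1)_+$ and $\min\{\varphi,0\}$ yields $0\le\varphi\le1$. Taking $p_0\le p$, we get $\|u\|_{1,p_0}\le C$ from [20], and then $\|\psi\|_\infty\le C\lambda^{-1+2/p_0}$ from (3.1). Thus $\varphi\in\mathcal B$ for large $\eta$. ∎

From now on $\eta\ge\eta_0$. We will enlarge $\eta_0$ twice, independently of $\gamma,\alpha,u_d$.

The map $A+R\colon W\to W^\times$ is of class $C^2$. Its derivative in the direction $\mathbf h=(h^u,h^\varphi)$ is
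$$D(\mathbf u)\mathbf h=\big(K_\varphi h^u+Mh^\varphi,\ (L+b)h^\varphi+N\mathbf h\big),$$
where
$$\langle Mh^\varphi,v\rangle=2\bar\kappa\int_\Omega\varphi h^\varphi\mathcal E(u,v),\qquad N\mathbf h=\bar\kappa h^\varphi\mathcal E(u,u)+2\bar\kappa\varphi\,\mathcal E(u,h^u).$$
Its second derivative $T(\mathbf u)[\mathbf h,\mathbf v]=(T^u,T^\varphi)$ is
$$
\begin{aligned}
\langle T^u,\cdot\rangle&=2\bar\kappa\int_\Omega h^\varphi v^\varphi\mathcal E(u,\cdot)+\varphi h^\varphi\mathcal E(v^u,\cdot)+\varphi v^\varphi\mathcal E(h^u,\cdot),\\
T^\varphi&=2\bar\kappa\big[\varphi\,\mathcal E(h^u,v^u)+h^\varphi\mathcal E(u,v^u)+v^\varphi\mathcal E(u,h^u)\big]+6\gamma\psi_+h^\varphi v^\varphi.
\end{aligned}\tag{3.3}
$$
The forms $\langle D(\mathbf u)\cdot,\cdot\rangle$ and $\langle T(\mathbf u)[\cdot,\cdot],\cdot\rangle$ are symmetric in all arguments.

On $L^{p/2}(\Omega)$ we use the norm
$$\|w\|_{(b)}:=\inf\big\{s\|w_1\|_{p/2}+\|\chi\|_\infty\ \big|\ w=w_1+(\lambda+b)\chi\big\},$$
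which for fixed parameters is equivalent to the usual one. By (3.1), $\|(L+b)^{-1}w\|_\infty\le C\|w\|_{(b)}$.

**Lemma 3.3.** *Let $\mathbf u=G(q)$ with $q\in Q_{\rm ad}$. Then $D(\mathbf u)\colon W\to W^\times$ is an isomorphism, and $\mathbf h=D(\mathbf u)^{-1}(w^u,w^\varphi)$ satisfies*
$$\|h^u\|_{1,p}\le C\big(\|w^u\|_{-1,p}+\|w^\varphi\|_{(b)}\big),\qquad \|h^\varphi\|_\infty\le C\big(s\|w^u\|_{-1,p}+\|w^\varphi\|_{(b)}\big).$$

*Proof.* Eliminate $h^u=K_\varphi^{-1}(w^u-Mh^\varphi)$. Then
$$\|h^u\|_{1,p}+\|N\mathbf h\|_{p/2}\le C(\|w^u\|_{-1,p}+\|h^\varphi\|_\infty).$$
What remains is the affine fixed point equation $h^\varphi=(L+b)^{-1}(w^\varphi-N\mathbf h)$ in $L^\infty(\Omega)$. Its linear part has norm at most $Cs$, which is at most $1/2$ after enlarging $\eta_0$. This gives unique solvability and both estimates, and the equation shows $h^\varphi\in W_\varphi$. ∎

### 3.2. The reduced problem

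By the implicit function theorem, $f(q):=J(G(q),q)$ extends to a $C^2$ function on an $L^\infty$-neighborhood of each $q\in Q_{\rm ad}$. Its gradient is $\nabla f(q)=\alpha q+B^*\mathbf z$, where the adjoint state solves $D(\mathbf u)\mathbf z=u-u_d$. Lemma 3.3 gives
$$\|z^u\|_{1,p}\le C,\qquad\|z^\varphi\|_\infty\le Cs.\tag{3.4}$$
We write $y(q):=(G(q),q,\mathbf z)$. A control $\bar q\in Q_{\rm ad}$ is *stationary* if $(\nabla f(\bar q),q-\bar q)\ge0$ for all $q\in Q_{\rm ad}$. Equivalently, $\bar q=\mathrm{Proj}_{[q_a,q_b]}(-B^*\bar{\mathbf z}/\alpha)$.

For any $y=(\mathbf u,q,\mathbf z)\in Y_\infty$ define
$$\mathcal M(y)(\mathbf h,\boldsymbol\zeta):=\big(D(\mathbf u)\mathbf h,\ D(\mathbf u)\boldsymbol\zeta+T(\mathbf u)[\mathbf h,\mathbf z]-h^u\big).$$
This operator is block triangular with equal diagonal blocks, so it is invertible if and only if $D(\mathbf u)$ is. In that case we put
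$$H(y)h:=\alpha h+B^*\boldsymbol\zeta,\qquad\text{where }(\mathbf h,\boldsymbol\zeta)=\mathcal M(y)^{-1}(Bh,0).\tag{3.5}$$
The symmetry of $D$ and $T$ yields
$$(H(y)h_1,h_2)=\alpha(h_1,h_2)+(h_1^u,h_2^u)-\langle T(\mathbf u)[\mathbf h_1,\mathbf h_2],\mathbf z\rangle.\tag{3.6}$$
Thus $H(y)$ is symmetric, and $H(y(q))$ is the Hessian of $f$ at $q$. Moreover, $H(y)-\alpha I\colon L^{\bar p}(\Gamma)\to L^\infty(\Gamma)$ is compact, because $W^{1,p}\hookrightarrow C(\bar\Omega)$ is.

We will compare $f$ with the functional obtained by freezing the phase-field,
$$f_*(q):=\tfrac12\|Sq-u_d\|_2^2+\tfrac\alpha2\|q\|_2^2,\qquad S:=K_{\varphi^-}^{-1}B.$$
Its Hessian is $H_*=\alpha I+S^*S$. Its unique minimizer $q_*$ on $Q_{\rm ad}$ does not depend on $\gamma$ or $\eta$.

**Lemma 3.4.** *For every $\gamma\ge0$, each stationary control satisfies $\|\bar q-q_*\|_\infty\le Cs$.*

*Proof.* The state and adjoint equations give
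$$K_{\varphi^-}(\bar u-S\bar q)=(K_{\varphi^-}-K_{\bar\varphi})\bar u,\qquad K_{\varphi^-}\bar z^u=\bar u-u_d+(K_{\varphi^-}-K_{\bar\varphi})\bar z^u-M\bar z^\varphi.$$
By Lemma 3.2 and (3.4), $\xi:=\nabla f(\bar q)-\nabla f_*(\bar q)$ therefore satisfies $\|\xi\|_\infty\le Cs$. Adding the variational inequalities for $\bar q$ and $q_*$ gives $\alpha\|\bar q-q_*\|_2\le\|\xi\|_2$. The projection formulas give $\alpha|\bar q-q_*|\le|S^*S(\bar q-q_*)|+|\xi|$ a.e. Since $S^*S$ is bounded from $L^2$ to $L^\infty$, the claim follows. ∎

### 3.3. Properties of the Hessian

Let
$$\sigma:=\min\{7-12/p,\ 6-8/p,\ 5\},$$
and note that $1<3-4/p<5-8/p<\sigma$. For operators on $L^2(\Gamma)$ we denote the operator norm by $\|\cdot\|$.

**Proposition 3.5.** *There is $\theta>0$, depending only on $p$, such that for all $q\in Q_{\rm ad}$,*
$$\|H(y(q))-H_*\|\le C\big(\lambda^{-\theta}+(\gamma/\lambda^\sigma)^{1/2}\big).$$
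*If the state satisfies $\varphi\le\varphi^-$, the second term can be omitted.*

*Proof.* Set $t=\min\{p,4\}$, $\hat p=\min\{p,8\}$, and
$$\frac1{r_1}=\frac1t+\frac1{\hat p},\qquad \frac1{r_2}=\frac2{\hat p},\qquad s_i=\lambda^{-1+1/r_i},\qquad \theta=1-\frac1{r_1}.$$
Then $s\le s_2\le s_1=\lambda^{-\theta}$. The number $\Sigma:=2/r_1+1/r_2=2/t+4/\hat p$ satisfies $\Sigma\ge1$ and $\sigma=7-2\Sigma$.

Let $h\in L^\infty(\Gamma)$ with $\|h\|_2=1$, and let $\mathbf h=D(\mathbf u)^{-1}Bh$. From (2.1), Hölder's inequality and (3.1),
$$\|h^u\|_{1,t}\le C(1+\|h^\varphi\|_\infty),\quad \|N\mathbf h\|_{r_1}\le C(\|h^u\|_{1,t}+\|h^\varphi\|_\infty),\quad\|h^\varphi\|_\infty\le Cs_1\|N\mathbf h\|_{r_1}.$$
After enlarging $\eta_0$, these inequalities imply
$$\|h^u\|_{1,t}+\|N\mathbf h\|_{r_1}\le C,\qquad\|h^\varphi\|_\infty\le Cs_1.$$

We now estimate the terms in (3.6). The identity $K_{\varphi^-}(h^u-Sh)=(K_{\varphi^-}-K_\varphi)h^u-Mh^\varphi$ shows $\big|\|h^u\|_2^2-\|Sh\|_2^2\big|\le Cs_1$. Apart from the penalty term, each term of $\langle T(\mathbf u)[\mathbf h,\mathbf h],\mathbf z\rangle$ contains two strains bounded in $L^2$ and a factor $h^\varphi$ or $z^\varphi$. These terms are bounded by $Cs_1$.

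For the penalty term we use that $(L+b)h^\varphi=-N\mathbf h$ and $(L+b)z^\varphi=-N\mathbf z$, where $\|N\mathbf z\|_{r_2}\le C$. The exponents $m_i:=\Sigma r_i\ge r_i$ satisfy $2/m_1+1/m_2=1$. Hence (2.3), Hölder's inequality and (3.2) give
$$
\int_\Omega6\gamma\psi_+(h^\varphi)^2|z^\varphi|\le\sqrt3\,\beta\Big(\int_\Omega(\lambda+b)|h^\varphi|^{m_1}\Big)^{2/m_1}\Big(\int_\Omega(\lambda+b)|z^\varphi|^{m_2}\Big)^{1/m_2}\le C\beta s_1^2s_2.
$$
Here $\beta s_1^2s_2=\gamma^{1/2}\lambda^{-7/2+\Sigma}=(\gamma/\lambda^\sigma)^{1/2}$. This term is absent if $\psi\le0$. The bound on the quadratic form proves the assertion, since $H(y(q))-H_*$ is symmetric. ∎

**Corollary 3.6.** *There are $\eta_1\ge\eta_0$ and $c_1\in(0,1]$ such that*
$$\eta\ge\eta_1,\qquad\gamma\le c_1\eta^\sigma\tag{3.7}$$
*implies $\|H(y(q))-H_*\|\le\alpha/10$ for all $q\in Q_{\rm ad}$. In that case $(\mathrm{NLP}^{\gamma,\eta})$ has exactly one stationary control, and it is the global minimizer.*

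*Proof.* The estimate follows from Proposition 3.5. It makes $f$ strongly convex on $Q_{\rm ad}$. By (3.4), $f$ is also Lipschitz there with respect to $L^2$. ∎

## 4. The SQP method

Let $\mathcal L(y):=J(\mathbf u,q)-\langle A(\mathbf u)+R(\varphi;\gamma)-Bq,\mathbf z\rangle$. Given $y^k\in Y_\infty$, the subproblem for $\mathbf d=(\mathbf u-\mathbf u^k,q-q^k)$ is
$$
\begin{cases}\ \min\ J'(\mathbf u^k,q^k)\mathbf d+\frac12\mathcal L''(y^k)[\mathbf d,\mathbf d]\\ \ \text{s.t. } A(\mathbf u^k)+R(\varphi^k;\gamma)+D(\mathbf u^k)(\mathbf u-\mathbf u^k)=Bq,\quad q\in Q_{\rm ad},\end{cases}\tag{QP$_k$}
$$
where derivatives are taken with respect to $(\mathbf u,q)$. We collect the state and adjoint equations in
$$F(y):=\big(A(\mathbf u)+R(\varphi;\gamma)-Bq,\ D(\mathbf u)\mathbf z-u+u_d\big).$$
Then $F'(y)(\mathbf h,h,\boldsymbol\zeta)=\mathcal M(y)(\mathbf h,\boldsymbol\zeta)-(Bh,0)$.

Suppose that $D(\mathbf u^k)$ is invertible. For each $q\in L^\infty(\Gamma)$, the state and adjoint state of (QP$_k$) form the unique triple $\hat y_k(q)=(\hat{\mathbf u},q,\hat{\mathbf z})$ with
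$$F(y^k)+F'(y^k)(\hat y_k(q)-y^k)=0.\tag{4.1}$$
The reduced objective $f_k$ of (QP$_k$) is quadratic, with gradient $\nabla f_k(q)=\alpha q+B^*\hat{\mathbf z}$ and Hessian $H(y^k)$. We call the subproblem strongly convex if $f_k$ is strongly convex in $L^2(\Gamma)$.

**Algorithm 4.1.** Choose $y^0\in Y_\infty$. For $k=0,1,\dots$:

1. Compute a global solution $q^{k+1}$ of (QP$_k$).
2. Set $y^{k+1}:=\hat y_k(q^{k+1})$.

This is Algorithm 4.3 of [1] without its stopping test. We say that an iteration uses *restoration* if step 2 is replaced by $y^{k+1}:=y(q^{k+1})$. Restoring in every iteration gives the control-reduced method studied in [12]. No restoration is used unless we say so.

## 5. Convergence analysis in weighted norms

### 5.1. Perturbation of the subproblems

Fix $\bar q\in Q_{\rm ad}$, and let $\bar y=y(\bar q)$ and $\bar b=3\gamma\bar\psi_+^2$. For a weight $\omega\ge1+\Lambda$, to be chosen in Section 6, put
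$$\omega':=\frac{\omega}{1+\Lambda},\qquad\nu:=1+s\omega,\qquad\ell:=s\omega+\frac{1+\beta}{\omega}.$$
For $\mu\in\{\omega,\omega'\}$ let
$$|\mathbf h|_\mu:=\|h^u\|_{1,p}+\mu\|h^\varphi\|_\infty,\qquad|\mathbf w|^\times_\mu:=\|w^u\|_{-1,p}+\mu\|w^\varphi\|_{(\bar b)}.$$
We equip $X:=(W^{1,p}_D\times L^\infty(\Omega))^2$ and $Z:=W^\times\times W^\times$ with the norms
$$\|(\mathbf h,\boldsymbol\zeta)\|_X:=|\mathbf h|_\omega+|\boldsymbol\zeta|_{\omega'},\qquad\|(\mathbf w_1,\mathbf w_2)\|_Z:=|\mathbf w_1|^\times_\omega+|\mathbf w_2|^\times_{\omega'}.$$
Errors are measured by $E(y):=\|(\mathbf u-\bar{\mathbf u},\mathbf z-\bar{\mathbf z})\|_X$ and $E_k:=E(y^k)$. Constants with index $\rho$ may also depend on a given number $\rho\ge1$. The next lemma is proved in Appendix A.2.

**Lemma 5.1.**

1. *$\|\mathcal M(\bar y)^{-1}\|_{Z\to X}\le C\nu^3$.*
2. *If $E(y)\le\min\{\rho,1/\ell\}$, then $\mathcal M(y)-\mathcal M(\bar y)$ extends to $X$, and $\|\mathcal M(y)-\mathcal M(\bar y)\|_{X\to Z}\le C_\rho\,\ell E(y)$.*
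3. *$E(y(q))\le C\nu^3\|q-\bar q\|_{\bar p}$ for all $q\in Q_{\rm ad}$.*

**Lemma 5.2.** *There is $c_\rho\in(0,1]$ with the following property. If $E_k\le\rho$ and $\nu^3\ell E_k\le c_\rho$, then $D(\mathbf u^k)$ is invertible, and there is $\xi_k$ such that for all $q\in Q_{\rm ad}$,*
$$\nabla f_k(q)=\nabla f(\bar q)+H(y^k)(q-\bar q)+\xi_k,\qquad\|\xi_k\|_\infty\le C_\rho\nu^3\ell E_k^2,\tag{5.1}$$
$$E(\hat y_k(q))\le C_\rho\nu^3\big(\|q-\bar q\|_{\bar p}+\ell E_k^2\big),\tag{5.2}$$
$$\|H(y^k)-H(\bar y)\|\le C_\rho\nu^6\ell E_k.\tag{5.3}$$

*Proof.* For small $c_\rho$, Lemma 5.1 shows that $\mathcal M(\bar y)^{-1}(\mathcal M(y^k)-\mathcal M(\bar y))$ has norm at most $1/2$ on $X$. Its range lies in $W\times W$. Thus $\mathcal M(y^k)\colon W\times W\to Z$ is invertible, with $\|\mathcal M(y^k)^{-1}\|_{Z\to X}\le C\nu^3$.

Since $F(\bar y)=0$, equation (4.1) is equivalent to
$$\mathcal M(y^k)(\hat{\mathbf u}-\bar{\mathbf u},\hat{\mathbf z}-\bar{\mathbf z})=(B(q-\bar q),0)+\mathbf r_k,\tag{5.4}$$
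where
$$\mathbf r_k=\int_0^1\big[\mathcal M(y^k)-\mathcal M(\bar y+\tau(y^k-\bar y))\big](\mathbf u^k-\bar{\mathbf u},\mathbf z^k-\bar{\mathbf z})\,d\tau.$$
Lemma 5.1(2) gives $\|\mathbf r_k\|_Z\le C_\rho\ell E_k^2$. Together with (2.1) and (3.5), this proves (5.1) and (5.2).

The resolvent identity bounds $H(y^k)-H(\bar y)$ by $C_\rho\nu^6\ell E_k$ as an operator on $L^\infty(\Gamma)$. By symmetry the same bound holds on $L^1(\Gamma)$, and the Riesz–Thorin theorem yields (5.3). ∎

### 5.2. A convergence theorem with explicit constants

We use a growth condition of the type discussed in [18]. For some $\delta\in(0,1]$ and $r_0\in(0,\infty]$ it requires
$$(\nabla f(\bar q),h)+(H(\bar y)h,h)\ge\delta\|h\|_2^2\qquad\text{whenever }\bar q+h\in Q_{\rm ad},\ \|h\|_2\le r_0.\tag{5.5}$$
In this subsection, $Q_{\rm ad}$ in (QP$_k$) is replaced by any closed convex set $Q_k$ with
$$\{q\in Q_{\rm ad}\mid\|q-\bar q\|_2\le r_0/4\}\subset Q_k\subset\{q\in Q_{\rm ad}\mid\|q-\bar q\|_2\le r_0\}.$$
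If $\bar q$ is stationary and $H(\bar y)\ge\delta I$, then (5.5) holds with $r_0=\infty$, and $Q_k=Q_{\rm ad}$.

**Theorem 5.3.** *Let $\eta\ge\eta_0$ and $\gamma\ge0$, and let $\bar q$ be stationary and satisfy (5.5). Put $\mathcal K:=C_\rho\,\nu^{6+3\bar p/2}\,\ell/\delta$ with $C_\rho$ sufficiently large, and assume*
$$E_0\le\rho,\qquad\mathcal KE_0\le\tfrac12,\qquad\mathcal KE_0^2<r_0/4.$$
*Then all subproblems are solvable. For any choice of their solutions, with or without restoration in each iteration,*
$$E_{k+1}+\|q^{k+1}-\bar q\|_\infty\le\mathcal KE_k^2\le E_0(\mathcal KE_0)^{2^{k+1}-1}.\tag{5.6}$$
*Moreover, $y^k\to\bar y$ Q-quadratically in $Y_\infty$, with a constant that may depend on $\gamma,\eta,\omega$. If $H(\bar y)\ge\delta I$, all subproblems are strongly convex.*

*Proof.* The first inequality in (5.6) implies $E_{k+1}\le E_k/2$, so the hypotheses propagate, and it suffices to treat one iteration. For large $C_\rho$, Lemma 5.2 applies and gives $\|H(y^k)-H(\bar y)\|\le\delta/2$. This proves the last assertion. The compactness of $H(y^k)-\alpha I$ makes $f_k$ weakly lower semicontinuous on $Q_k$, which is weakly compact in $L^{\bar p}(\Gamma)$. Hence a minimizer $q^{k+1}$ exists.

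Put $h=q^{k+1}-\bar q$. Since $\bar q\in Q_k$, we have $(\nabla f_k(q^{k+1}),h)\le0$. Inserting (5.1) and using (5.5), we get $\frac\delta2\|h\|_2^2\le\|\xi_k\|_2\|h\|_2$. Therefore
$$\|h\|_2\le C_\rho\nu^3\ell E_k^2/\delta\le\mathcal KE_k^2<r_0/4.$$
So $Q_k$ and $Q_{\rm ad}$ agree near $q^{k+1}$, and $q^{k+1}=\mathrm{Proj}_{[q_a,q_b]}(-B^*\hat{\mathbf z}/\alpha)$. Comparing with the projection formula for $\bar q$, and using (5.2) and interpolation, we find
$$\|h\|_\infty\le CE(\hat y_k(q^{k+1}))\le C_\rho\nu^3\big(\|h\|_2^{2/\bar p}\|h\|_\infty^{1-2/\bar p}+\ell E_k^2\big).$$
Young's inequality gives
$$\|h\|_\infty\le C_\rho\big(\nu^{3\bar p/2}\|h\|_2+\nu^3\ell E_k^2\big)\le C_\rho\nu^{3+3\bar p/2}\ell E_k^2/\delta.$$
Now (5.6) follows from (5.2), or from Lemma 5.1(3) in case of restoration.

Finally, fix the parameters. Then $\mathcal M(\bar y)^{-1}$ is bounded from $Z$ to $W\times W$, and by the Neumann series so is $\mathcal M(y^k)^{-1}$, uniformly in $k$. Hence (5.4) bounds $\|y^{k+1}-\bar y\|_{Y_\infty}$ by a multiple of $E_k^2$. In case of restoration the same follows from the local Lipschitz continuity of $q\mapsto y(q)$. Since $E_k$ is bounded by a multiple of $\|y^k-\bar y\|_{Y_\infty}$, the convergence is Q-quadratic. ∎

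**Remark 5.4.** Theorem 5.3 contains the convergence statement of [1], Theorem 7.5. There $p\le4$, so $H(\bar y)-\alpha I$ is compact on $L^2(\Gamma)$, and $H(\bar y)$ is positive on nonzero critical directions. A standard argument, *cf.* [21], then gives (5.5). If it failed for $\delta=r_0=1/j$ at directions $h_j$, a subsequence of $v_j=h_j/\|h_j\|_2$ would converge weakly to some $v$. From $(\nabla f(\bar q),h_j)\ge0$ we would get $(\nabla f(\bar q),v_j)\to0$ and $\limsup(H(\bar y)v_j,v_j)\le0$. Thus $v$ would be critical with $(H(\bar y)v,v)\le0$, so $v=0$. Compactness would then give $(H(\bar y)v_j,v_j)\to\alpha$, a contradiction.

## 6. Global convergence of Algorithm 4.1 without localization

In this section the subproblems are posed on $Q_{\rm ad}$, and no second-order condition is assumed. The constants in each theorem are chosen so that (3.7) holds. We denote the unique global minimizer by $\bar q$ and put $\bar y=y(\bar q)$. By Corollary 3.6, Theorem 5.3 is available with $\delta=\min\{1,\alpha/2\}$ and $r_0=\infty$. We state rates for the unweighted error
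$$e_k:=\|q^k-\bar q\|_\infty+\|u^k-\bar u\|_{1,p}+\|\varphi^k-\bar\varphi\|_\infty+\|z^{u,k}-\bar z^u\|_{1,p}+\|z^{\varphi,k}-\bar z^\varphi\|_\infty,$$
which is at most $E_k+\|q^k-\bar q\|_\infty$.

### 6.1. The unmodified method

We admit all initial points $y^0\in Y_\infty$ with
$$\|u^0\|_{1,p}+\|z^{u,0}\|_{1,p}+s^{-1}\big(\|\varphi^0-\varphi^-\|_\infty+\|z^{\varphi,0}\|_\infty\big)\le\rho_0.\tag{6.1}$$
By Lemma 3.2 and (3.4), a single $\rho_0$, independent of $\gamma$ and $\eta$, covers $y^0=y(q^0)$ for **every** $q^0\in Q_{\rm ad}$. The choice $\mathbf u^0=(0,\varphi^-)$, $\mathbf z^0=0$, which needs no nonlinear solve, is covered as well.

**Theorem 6.1.** *For every $\rho_0>0$ there are $\eta_2,c,C>0$ with the following property. Let*
$$\eta\ge\eta_2,\qquad0\le\gamma\le c\,\eta^{3-4/p},$$
*and let $y^0$ satisfy (6.1). Then all subproblems of Algorithm 4.1 are strongly convex, $y^k\to\bar y$ Q-quadratically in $Y_\infty$, and*
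$$e_k\le C\vartheta^{2^k-1}\quad(k\ge1),\qquad\vartheta:=C\Big(\eta^{-1+2/p}+\big(\gamma/\eta^{3-4/p}\big)^{1/2}\Big)^{1/2}\le\frac12.\tag{6.2}$$

*Proof.* Since $\Lambda^2=\gamma/\lambda^{3-4/p}$, the choice of $\eta_2$ and $c$ makes $s+\Lambda$ as small as we wish. Assume $s\le1/4$ and $\Lambda\le1$, and take
$$\omega:=\sqrt{(1+\beta)/s}\ \ge\ 2\ \ge\ 1+\Lambda.$$
Then $s\omega=(1+\beta)/\omega=\sqrt{s+\Lambda}$, so that $\nu\le3$ and $\ell=2\sqrt{s+\Lambda}$. By (6.1), Lemma 3.2 and (3.4),
$$E_0\le(1+s\omega)(\rho_0+C)\le3(\rho_0+C)=:\rho.$$
This $\rho$ does not depend on $\gamma$ or $\eta$. Hence $\mathcal KE_0\le C_\rho\sqrt{s+\Lambda}\le\vartheta$, and $\vartheta\le1/2$ for large $\eta_2$ and small $c$. Theorem 5.3 gives all assertions. ∎

For larger penalties we start from the solution $q_*$ of the frozen problem.

**Theorem 6.2.** *There are $\eta_3,c,C>0$ with the following property. Let*
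$$\eta\ge\eta_3,\qquad0\le\gamma\le c\,\eta^{5-8/p},$$
*and let $y^0=y(q_*)$. Then all subproblems of Algorithm 4.1 are strongly convex, $y^k\to\bar y$ Q-quadratically in $Y_\infty$, and*
$$e_k\le C\vartheta^{2^k-1}\quad(k\ge1),\qquad\vartheta:=C\Big(\eta^{-1+2/p}+\big(\gamma/\eta^{5-8/p}\big)^{1/2}\Big)\le\frac12.$$

*Proof.* Now $(s\Lambda)^2=\gamma/\lambda^{5-8/p}$ is small, so $\omega:=2/s$ satisfies $\omega\ge1+\Lambda$. For this weight, $\nu=3$ and $\ell\le3+\Lambda$. Lemmas 3.4 and 5.1(3) give $E_0\le Cs\le1$. Hence $\mathcal KE_0\le C(s+s\Lambda)\le\vartheta\le1/2$ for suitable $\eta_3$ and $c$, and Theorem 5.3 applies with $\rho=1$. ∎

### 6.2. The method with initial restoration

**Theorem 6.3.** *Let $\eta\ge\eta_1$ and $0\le\gamma\le c_1\eta^\sigma$, where $\sigma=5$ if $p\ge8$. There is $k_0\le C\log\eta$ such that the following holds for every $q^0\in Q_{\rm ad}$. Start Algorithm 4.1 at $y(q^0)$ and use restoration in the first $k_0$ iterations; afterwards it is optional. Then all subproblems are strongly convex,*
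$$\|q^k-\bar q\|_2\le4^{-k}\|q^0-\bar q\|_2\quad(k\le k_0),\qquad e_{k_0+j}\le2^{1-2^j}\quad(j\ge1),$$
*and $y^k\to\bar y$ Q-quadratically in $Y_\infty$.*

*Proof.* As long as $y^k=y(q^k)$, we have $\nabla f_k(q)=\nabla f(q^k)+H(y^k)(q-q^k)$, and $H(y^k)\ge\frac9{10}\alpha I$ by Corollary 3.6. Put $h_k=q^k-\bar q$. Adding the variational inequalities for $q^{k+1}$ and $\bar q$ gives
$$\tfrac9{10}\alpha\|h_{k+1}\|_2^2\le\int_0^1\big([H(y^k)-H(y(\bar q+\tau h_k))]h_k,\,h_{k+1}\big)\,d\tau\le\tfrac\alpha5\|h_k\|_2\|h_{k+1}\|_2.$$
This proves the first estimate.

Now take $\omega=1+\Lambda$ and $\rho=1$. Since $\gamma\le\eta^5$, the numbers $\nu$, $\ell$ and $\mathcal K$ are bounded by $C$ times a fixed power of $\eta$. Lemma 5.1(3) and the boundedness of $Q_{\rm ad}$ in $L^\infty(\Gamma)$ yield $E_k\le C\nu^34^{-2k/\bar p}$ during restoration. Thus $E_{k_0}\le\min\{1,1/(2\mathcal K)\}$ for some $k_0\le C\log\eta$ independent of $q^0$. Theorem 5.3, applied with initial point $y^{k_0}$, completes the proof. ∎

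**Remark 6.4.** These penalties are large enough to enforce irreversibility asymptotically. Let $p\ge8$. Testing (2.2) with $\psi_+$ gives $\gamma\|\psi_+\|_4^3\le\|w_0\|_{4/3}$. For $\gamma=c_1\eta^5$, the discrete healing rate $\eta(\varphi-\varphi^-)_+$ is therefore $O(\eta^{-2/3})$ in $L^4(\Omega)$.

## 7. Optimality of the exponents

Fix $\varepsilon,\kappa,\alpha$ and consider
$$\Omega=\{1<|x|<2\},\quad\Gamma_D=\{|x|=1\},\quad\mathbb Ce=|x|^{-4}e,\quad\varphi^-\equiv\tfrac12.$$
The boundary and the coefficients are smooth, and the two boundary conditions are imposed on different components. Assumption 2.1 therefore holds for every $p$, by the classical $L^p$-theory [22] combined with duality and interpolation.

Let $x^\perp=(-x_2,x_1)$ and $U(x):=2^{-1/2}(|x|^2-1)x^\perp$. Then $U=0$ on $\Gamma_D$, and
$$e(U)=2^{-1/2}(x^\perp\otimes x+x\otimes x^\perp),\qquad\mathcal E(U,U)=1,\qquad\operatorname{div}\mathbb Ce(U)=0.$$
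With $\mathbf n_0:=\mathbb Ce(U)x/|x|$ we obtain $K_\varphi U=g(\varphi)B1$ for constant $\varphi$. Put $a_0:=(\bar\kappa\varepsilon)^{-1/2}$, $q_a=0$ and $q_b=2a_0$. For $a\in[0,2a_0]$ let $\Psi(a)\in\mathbb R$ solve
$$(\lambda+\bar\kappa a^2)\Psi+\gamma\Psi_+^3=\tfrac{\bar\kappa}2(a_0^2-a^2).\tag{7.1}$$
Then $|\Psi|+|\Psi'|\le C/\lambda$. For large $\eta$, the function $\tau(a):=a\,g(\frac12+\Psi(a))$ has positive derivative and takes values in $[0,2a_0]$. Comparing (7.1) with (2.2), we see that the constant control $\tau(a)$ has the state $(aU,\frac12+\Psi(a))$.

**Theorem 7.1.** *In this setting there are $\eta_4,C_4$ such that, whenever $\eta\ge\eta_4$ and $\gamma\ge C_4\eta^5$, there is a target with $\|u_d\|_2\le C_4$ for which the following holds.*

1. *There is a stationary control $\bar q$ with $H(y(\bar q))\ge\frac\alpha2I$ that is not a global minimizer. Algorithm 4.1, with or without restoration, converges to $y(\bar q)$ from all sufficiently close initial points.*
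2. *After raising $q_a$ to a suitable constant, $\bar q=q_a$ is stationary and $\nabla f(\bar q)$ is a positive constant. In particular, the second-order condition of [1], Assumption 3.6, holds. Nevertheless, some $L^2$-neighborhood of $\bar q$ contains no global solution of (QP$_k$), for any $y^k$ sufficiently close to $y(\bar q)$.*

The constants in Section 6 depend on $u_d,q_a,q_b$ only through bounds for their norms. With this uniformity, the exponent $5$ in Corollary 3.6 and Theorem 6.3 therefore cannot be increased.

*Proof.* We take $u_d=dU$ with $d\in\mathbb R$ and write $\phi(\tau):=f(\tau)$ for constant controls. The data are rotation invariant, so $\nabla f(\tau)$ is the constant function $\phi'(\tau)/|\Gamma|$. With $g_0=g(\frac12)$ we have $\phi(\tau(a))=\Phi(a)+\Theta(a)$, where
$$\Phi(a)=\tfrac12\|U\|_2^2(a-d)^2+\tfrac12\alpha|\Gamma|g_0^2a^2,\qquad\Theta(a)=\tfrac12\alpha|\Gamma|a^2\big(g(\tfrac12+\Psi(a))^2-g_0^2\big).$$

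On $[a_0,2a_0]$, equation (7.1) gives $\Psi=-\frac{\bar\kappa}2(a^2-a_0^2)/(\lambda+\bar\kappa a^2)$, independently of $\gamma$. Hence, as $\eta\to\infty$,
$$\lambda\Theta\to-\tfrac12\alpha|\Gamma|\bar\kappa^2g_0\,a^2(a^2-a_0^2)\quad\text{in }C^1([a_0,2a_0]).$$
On $[0,a_0]$, equation (7.1) gives $0\le\Theta(a)\le C\Psi(a)\le C((a_0-a)/\gamma)^{1/3}$. Define
$$m_1:=\alpha|\Gamma|\bar\kappa^2g_0a_0^3,\quad m_2:=\Phi'',\quad\mu:=\frac{m_1}{m_2},\quad a_1:=a_0+\frac{\mu}{4\lambda},\quad a_2:=a_1-\frac\mu\lambda,$$
and $\tau_i:=\tau(a_i)$. None of these depends on $d$. We have $\lambda\Theta'(a_1)\to-m_1$ and $\lambda^2\Theta(a_1)\to-m_1\mu/4$.

Choose $d$ such that $\Phi'(a_1)=-\Theta'(a_1)$. Then $d$ stays bounded and $\phi'(\tau_1)=0$. Since $\Phi$ is quadratic,
$$
\begin{aligned}
\lambda^2\big(\phi(\tau_2)-\phi(\tau_1)\big)&=\mu\lambda\Theta'(a_1)+\tfrac12m_2\mu^2-\lambda^2\Theta(a_1)+\lambda^2\Theta(a_2)\\
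&\le-\tfrac14m_1\mu+o(1)+C(\lambda^5/\gamma)^{1/3},
\end{aligned}
$$
where $o(1)$ is independent of $\gamma$. For large $\eta_4$ and $C_4$, the right-hand side is negative.

(1) The control $\bar q\equiv\tau_1$ is stationary and not globally optimal. Its state satisfies $\psi<0$, so Proposition 3.5 gives $H(y(\bar q))\ge\frac\alpha2I$ for large $\eta_4$. Theorem 5.3 with $r_0=\infty$ yields the convergence.

(2) Since $\tau_2<\tau_1$ and $\phi(\tau_2)<\phi(\tau_1)$, the derivative $\phi'$ is positive at some point of $(\tau_2,\tau_1)$. Let $\tau_3\le\tau_1$ be the first zero of $\phi'$ to the right of that point. As $\tau\uparrow\tau_3$ we have $\log\phi'\to-\infty$, so $\phi''/\phi'$ is unbounded below. Hence there is $\tau_4<\tau_3$ with
$$\phi'(\tau_4)>0,\qquad\phi'(\tau_4)+\tfrac12\phi''(\tau_4)(q_b-\tau_4)<0.$$
Set $q_a=\bar q=\tau_4$. Then $\bar q$ is stationary, and the lower bound is uniformly strongly active on $\Gamma$. The cone in [1], Assumption 3.6, thus reduces to $\{0\}$.

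The quadratic function $P(q):=(\nabla f(\bar q),q-\bar q)+\frac12(H(y(\bar q))(q-\bar q),q-\bar q)$ is $L^2$-continuous and satisfies $P(q_b)<0=P(\bar q)$. So $P>P(q_b)/2$ on an $L^2$-neighborhood of $\bar q$. By (5.1) and (5.3), $f_k-f_k(\bar q)\to P$ uniformly on $Q_{\rm ad}$ as $y^k\to y(\bar q)$. For $y^k$ close to $y(\bar q)$, the control $q_b$ is therefore better than every admissible control in that neighborhood. ∎

The exponent $3-4/p$ in Theorem 6.1 tends to $3$ as $p\to\infty$. Beyond this value the uniform rate is lost.

**Proposition 7.2.** *In the same setting let $q_a=0$, $u_d=0$ and $\gamma=\eta^n$ with a real $n>3$. Start Algorithm 4.1 at $\mathbf u^0=(0,\varphi^-)$, $q^0=0$, $\mathbf z^0=0$. Then there is no $C$ such that $\|\varphi^k-\bar\varphi\|_\infty\le C2^{-2^k}$ holds for all $k\ge1$ and all large $\eta$.*

*Proof.* Here $w_0=1/(2\varepsilon)$. The global minimizer is $\bar q=0$, with constant $\bar\psi\in[0,(w_0/\gamma)^{1/3}]$. By induction, $q^k=0$, $u^k=0$, $\mathbf z^k=0$, and $\psi^k$ is constant. Indeed, at such an iterate $D(\mathbf u^k)$ is block diagonal, and the objective of (QP$_k$) equals $J$ up to a constant. The linearized phase-field equation gives
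$$\psi^1=\frac{w_0}\lambda,\qquad\psi^{k+1}=\frac{w_0+2\gamma(\psi^k)^3}{\lambda+3\gamma(\psi^k)^2}.$$
It follows inductively that $\frac23\psi^k\le\psi^{k+1}\le w_0/\lambda$. Hence $\psi^k\ge(\frac23)^{k-1}w_0/\lambda$.

For $k=\lfloor c\log\eta\rfloor$, with $c=c(n)>0$ small and $\eta$ large, this is at least $2(w_0/\gamma)^{1/3}$. The error is then at least $w_0^{1/3}\eta^{-n/3}$, whereas $2^{-2^k}$ decays faster than every power of $\eta$. ∎

## Appendix A. Auxiliary results

### A.1. Proof of Lemma 3.1

The solution exists by the Lax–Milgram lemma, since $H^1(\Omega)$ embeds into every $L^m(\Omega)$ with $m<\infty$. The weak comparison principle gives
$$|v|\le L^{-1}|w|+\|\chi\|_\infty.$$
On a planar Lipschitz domain, the Neumann heat semigroup satisfies $\|e^{\tau\varepsilon\Delta}\|_{L^r\to L^\infty}\le C(1+\tau^{-1/r})$; see [23], Section 2.4. Inserting this into $L^{-1}=\int_0^\infty e^{-\lambda\tau}e^{\tau\varepsilon\Delta}\,d\tau$ and using $\lambda\ge1$ proves (3.1).

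Now let $\chi=0$. Test the equation with $v(v^2+j^{-1})^{(r-2)/2}$, a smooth increasing function of the bounded function $v$. Drop the nonnegative gradient term and let $j\to\infty$. For $I_r:=\int_\Omega(\lambda+a)|v|^r$ this gives
$$I_r\le\|w\|_r\|v\|_r^{r-1}\le\|w\|_r(I_r/\lambda)^{1-1/r},$$
which is (3.2) for $m=r$. For $m>r$, combine $I_m\le\|v\|_\infty^{m-r}I_r$ with (3.1). ∎

### A.2. Proof of Lemma 5.1

The weights satisfy
$$1\le\omega'\le\omega,\qquad\Lambda\omega'\le\omega,\qquad1/\omega'\le(1+\beta)/\omega.$$

(1) Lemma 3.3 gives $|D(\bar{\mathbf u})^{-1}\mathbf w|_\mu\le C\nu|\mathbf w|^\times_\mu$ for $\mu\in\{\omega,\omega'\}$. Let $|\mathbf h|_\omega=1$. By (2.3) and (3.4), the penalty term in $T(\bar{\mathbf u})[\mathbf h,\bar{\mathbf z}]$ is bounded pointwise by $C(\lambda+\bar b)\Lambda/\omega$. The other terms are bounded in $W^\times$. Hence
$$|T(\bar{\mathbf u})[\mathbf h,\bar{\mathbf z}]-h^u|^\times_{\omega'}\le C(1+s\omega'+\Lambda\omega'/\omega)\le C\nu.$$
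Solving the two rows of $\mathcal M(\bar y)$ in succession proves the claim.

(2) The difference $\mathcal M(y)-\mathcal M(\bar y)$ involves no derivatives of $h^\varphi$ or $\zeta^\varphi$, so it is defined on $X$. Write $E=E(y)$ and $\mathbf d=\mathbf u-\bar{\mathbf u}$. We have $\|u\|_{1,p}+\|\varphi\|_\infty\le C_\rho$ and $\beta\|d^\varphi\|_\infty\le\ell E\le1$. With $\gamma=\beta^2\lambda$, inequality (2.3) yields
$$6\gamma\psi_+\le\sqrt3\,\beta(\lambda+\bar b)+6\beta\lambda\le8\beta(\lambda+\bar b).$$

Let $|\mathbf h|_\omega=|\mathbf v|_\mu=1$ with $\mu\in\{\omega,\omega'\}$. In (3.3), each term of $T^u$ contains $h^\varphi$ or $v^\varphi$. The bracket in $T^\varphi$ is bounded in $L^{p/2}$, and the penalty term is bounded pointwise by $8\beta(\lambda+\bar b)/(\omega\mu)$. Therefore
$$|T(\mathbf u)[\mathbf h,\mathbf v]|^\times_\mu\le C_\rho\big(1/\mu+s\mu+\beta/\omega\big)\le C_\rho\ell.\tag{A.1}$$
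The same holds on the segment from $\bar{\mathbf u}$ to $\mathbf u$. Integration gives
$$|(D(\mathbf u)-D(\bar{\mathbf u}))\mathbf v|^\times_\mu\le C_\rho\ell E,$$
which controls both diagonal blocks. The off-diagonal block is
$$T(\mathbf u)[\mathbf h,\mathbf z-\bar{\mathbf z}]+(T(\mathbf u)-T(\bar{\mathbf u}))[\mathbf h,\bar{\mathbf z}].$$
Its first summand is covered by (A.1).

For the second, note that $T$ without its penalty term is linear in $\mathbf u$. Each resulting term of the first component contains $d^\varphi$ or $h^\varphi$, and the bracket is bounded by $CE$ in $L^{p/2}$. The difference of the penalty terms is bounded pointwise by
$$6\gamma|d^\varphi h^\varphi\bar z^\varphi|\le C\lambda\,\beta\Lambda E/\omega^2.$$
Altogether,
$$|(T(\mathbf u)-T(\bar{\mathbf u}))[\mathbf h,\bar{\mathbf z}]|^\times_{\omega'}\le C\big(1/\omega+s\omega'+\beta\Lambda\omega'/\omega^2\big)E\le C\ell E.$$

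(3) Along $q_\tau=\bar q+\tau(q-\bar q)$, the derivative of the pair of state and adjoint state is $\mathcal M(y(q_\tau))^{-1}(B(q-\bar q),0)$. Neither the $X$-norm nor the $Z$-norm of this right-hand side depends on $\bar b$. We may therefore apply (1) with $q_\tau$ in place of $\bar q$, use (2.1), and integrate over $\tau\in[0,1]$. ∎
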